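# Groupwise Matching without Stable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized matching condition of Rincón and Song (2025), synthetic control assumes that one donor weight works for every differencing method, and groupwise parallel trends assume that one differencing method works for every donor weight. This paper asks what remains when the quantifiers are exchanged. We show that the two weaker conditions give sharp bounds with the same endpoints in opposite order. The endpoints are values of zero-sum games. Hence the data never reject both conditions, they reveal which is less violated, and the two together point-identify the effect without a perfect pre-treatment fit. The interval between the game values is also the exact range of all estimands that have no negative weights and are correct under two-sided perfect matching. We give a rate-optimal estimator and a uniformly valid confidence interval, with no rank condition on the donors' paths.

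**Key words.** Generalized Matching Conditions; Difference-in-Differences; Synthetic Control; Partial Identification; Minimax Theorem

**JEL Classification:** C18, C21, C23

## 1. Introduction

Difference-in-differences (DID), synthetic control with differencing (SCD) and synthetic difference-in-differences (SDID) all compare a treated group with an average of donor groups, after subtracting an average of pre-treatment outcomes. Rincón and Song (2025) build a common framework on this observation. Given donor weights $w$ and differencing weights $\lambda$, each in a simplex, their Generalized Matching Condition (GMC) sets a matching error $e(\lambda,w)$ to zero. Their Stable Matching Condition (SMC) amounts to one $w$ working for every $\lambda$. Their groupwise parallel trend assumption (PTA-U) amounts to one $\lambda$ working for every $w$.

Both assumptions require a perfect fit, which the population may not permit. We ask what can be learned when each weight may depend on the other:

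$$
\begin{aligned}
\text{Donor Bracketing Condition (DBC):}&\quad \text{for every }\lambda\text{ there is a }w\text{ with }e(\lambda,w)=0,\\
\text{Period Bracketing Condition (PBC):}&\quad \text{for every }w\text{ there is a }\lambda\text{ with }e(\lambda,w)=0.
\end{aligned}
$$

DBC says that, however one differences, the treated group's untreated trend lies within the range of the donors' trends. PBC says that, for any synthetic comparison group, the untreated post-treatment gap lies within the range of the pre-treatment gaps.

Although one condition compares groups and the other compares periods, they lead to the same two numbers. Let $A$ be the matrix of two-by-two DID estimands, with a row for each donor and a column for each base period. Put $v^+=\max_w\min_\lambda w'A\lambda$ and $v^-=\min_w\max_\lambda w'A\lambda$. For the treatment effect $\theta^*$, our first result is that

$$
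\text{DBC}\iff v^-\le\theta^*\le v^+,\qquad\qquad \text{PBC}\iff v^+\le\theta^*\le v^-.
$$

Under either condition, $\theta^*$ lies between the game values. Under both, it is point-identified, and no design that selects its two weights separately, as SDID does, recovers it in general.

Our second result shows that the same interval arises even for a researcher who believes in stable weights. Call an estimand *monotone* if it never falls when a two-by-two DID rises. The game values are the narrowest monotone bounds valid under SMC, and also under PTA-U. Moreover, every monotone estimand that is correct when SMC and PTA-U both hold lies between $v^-$ and $v^+$ in *every* population.

Finally, we study estimation. When both conditions hold and the group means are Gaussian, the midpoint of the sample game values attains the minimax rate. With $N$ donors and $N$ base periods, its worst-case error is of order $\sqrt{\log N}$ standard errors of a group mean, while that of SDID is at least of order $\sqrt N$. Under parallel trends, it is asymptotically as efficient as DID.

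**Related Literature** For a fixed base period, DBC is the bracketing idea of Hasegawa, Webster and Small (2019) and Ye et al. (2024). For a fixed comparison group, PBC is the bias set stability of Ban et al. (2026), a relative of the restrictions in Manski and Pepper (2018) and Rambachan and Roth (2023). Ryu (2026) bounds the bias by a multiple of the largest placebo on the group and time axes.

The closest work is Wei (2026), which imposes a relative-magnitude restriction on every donor weight and uses the minimax theorem to reduce it to a linear system. Without spillovers, that restriction is PBC with a different set of $\lambda$'s. Thus the argument for part (ii) of our Theorem 3.1 is essentially in Lemma 3.1 of that paper. To our knowledge, the duality between the two conditions, its consequences, and the characterization in Theorem 4.1 are new.

Liu (2025) derives the sharp identified set under stable weights, with pointwise valid inference. The double robustness of Arkhangelsky et al. (2021) and Sun, Xie and Zhang (2025) also rests on a stable weight on one side. Park and Sasaki (2026) use minimax regret to select the middle one of three ordered estimands. Values of noisy or random games are studied in other settings by Xiang, Wang and Cai (2026) and Cosson and Massoulié (2026). Our confidence interval combines the perturbation analysis of Mills (1956) with estimated near-optimal sets, an idea taken from Chernozhukov, Lee and Rosen (2013).

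Section 2 introduces the conditions and Section 3 compares them. Section 4 characterizes monotone estimands, Section 5 treats estimation and inference, and Section 6 concludes. The Supplemental Note contains all proofs.

## 2. Groupwise Matching and Bracketing

### 2.1. The Set-Up

There are groups $j=0,\dots,K$, pre-treatment periods $\mathcal T_0=\{1,\dots,T_0\}$ and post-treatment periods $\mathcal T_1$. Only group 0 is treated, and there is no anticipation or spillover. Let $m_{j,s}$ be the mean observed outcome of group $j$ in period $s$, and $m_{j,s}(0)$ its mean untreated outcome. We fix $t\in\mathcal T_1$ and study $\theta^*=m_{0,t}-m_{0,t}(0)$.

Define the $K\times T_0$ matrix

$$
A_{js}=(m_{0,t}-m_{0,s})-(m_{j,t}-m_{j,s}).
$$

Let $W\subset\mathbf R^K$ and $\Lambda\subset\mathbf R^{T_0}$ be the simplices. The estimand and matching error of Rincón and Song (2025) can be written as

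$$
\theta(\lambda,w)=w'A\lambda,\qquad e(\lambda,w)=w'A\lambda-\theta^*.
$$

Outcomes have unrestricted support, so every matrix $A$ can occur. Every value $\theta$ is compatible with the observed distribution, since we may set $Y_{i,t}(0)=Y_{i,t}-\theta$ for treated individuals. The sharp identified set under a condition is therefore the set of $\theta$ for which $(A,\theta)$ satisfies it.

We write $\mathbf 1$ for a vector of ones and $\|A\|_\infty$ for the largest absolute entry of $A$. Inequalities between vectors or matrices are entrywise.

### 2.2. Bracketing Conditions

**Definition 2.1.** The four conditions are the following, with $w\in W$ and $\lambda\in\Lambda$.

| Condition | Statement |
|---|---|
| SMC | For some $w$, $\;w'A=\theta^*\mathbf 1'$. |
| PTA-U | For some $\lambda$, $\;A\lambda=\theta^*\mathbf 1$. |
| DBC | For each $\lambda$, some $w$ satisfies $w'A\lambda=\theta^*$. |
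| PBC | For each $w$, some $\lambda$ satisfies $w'A\lambda=\theta^*$. |

The first line is the original SMC restricted to $\mathcal T_0\cup\{t\}$: both say that $m_{0,s}(0)-\sum_jw_jm_{j,s}$ is constant over these periods. The second is PTA-U($\lambda$) with $\lambda$ unspecified. SMC implies DBC, and PTA-U implies PBC.

**Example 2.1 (A Nonlinear Factor Model).** Let $m_{j,s}(0)=\varphi(u_j,f_s)$ with scalar $u_j$ and $f_s$, where $\varphi$ has increasing differences, in the spirit of Hasegawa, Webster and Small (2019). Then $A_{js}-\theta^*$ has, weakly, the sign of $(u_0-u_j)(f_t-f_s)$. If $u_0$ lies between two donors' values and $f_t$ is at a record high, DBC holds. If $f_t$ lies between two past values and $u_0$ exceeds every donor's value, PBC holds. Neither case needs a perfect fit. ∎

## 3. A Comparison Between Donor and Period Bracketing

### 3.1. Duality

The minimax theorem states that max and min commute for a bilinear function on a product of nonempty compact convex sets (von Neumann, 1928; Sion, 1958). Hence

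$$
\begin{aligned}
v^+(A)&=\max_w\min_\lambda w'A\lambda=\min_\lambda\max_w w'A\lambda,\\
v^-(A)&=\min_w\max_\lambda w'A\lambda=\max_\lambda\min_w w'A\lambda.
\end{aligned}\tag{3.1}
$$

Each value solves a linear program, and either can be the larger. Both are nondecreasing in $A$, and

$$
|v^\pm(A)-v^\pm(B)|\le\|A-B\|_\infty,\qquad v^\pm(A+k\mathbf{11}')=v^\pm(A)+k,\qquad v^-(A)=-v^+(-A).\tag{3.2}
$$

Let $I(A)$ be the closed interval between the two values, and put $c=(v^++v^-)/2$ and $h=(v^+-v^-)/2$. We measure violations of DBC and PBC by

$$
\rho_D=\max_\lambda\min_w|e(\lambda,w)|,\qquad \rho_P=\max_w\min_\lambda|e(\lambda,w)|.
$$

**Theorem 3.1.**

*(i) DBC holds if and only if $v^-\le\theta^*\le v^+$.*

*(ii) PBC holds if and only if $v^+\le\theta^*\le v^-$.*

*(iii) $\rho_D=(|\theta^*-c|-h)_+$ and $\rho_P=(|\theta^*-c|+h)_+$.*

*These statements remain true if $W$ and $\Lambda$ are any nonempty compact convex sets of weights summing to one.*

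The identified set under "DBC or PBC" is thus $I(A)$, which is never empty. If $h>0$, the data reject PBC, and $\rho_D<\rho_P$ whatever the counterfactual. If $h<0$, the reverse holds. Under both conditions, $\theta^*=v^+=v^-$. The conjunction is restrictive, and its entire testable content is $h=0$.

**Example 3.1.** Let $A=\theta^*\mathbf{11}'+M$, where

$$
M=\begin{pmatrix}0&-1&1\\-1&1&-1\\1&-1&2\end{pmatrix}.
$$

The matrix is symmetric, with $(0,\tfrac12,\tfrac12)M=(0,0,\tfrac12)$ and $(\tfrac12,\tfrac12,0)M=(-\tfrac12,0,0)$. By (3.1), $v^+=v^-=\theta^*$, so both bracketing conditions hold.

The only weight summing to one that makes $w'M$ constant is $(-2,1,2)'$. Hence SMC and PTA-U both fail. Intersecting the bracketing bounds from all single base periods and all single donors gives only $[\theta^*-1,\theta^*+1]$.

DID with equal group sizes and the last base period has bias $2/3$. SCD with uniform differencing minimizes the variance of the entries of $w'M$, which gives $w=(0,\tfrac47,\tfrac37)'$ and bias $2/21$. Unpenalized SDID uses this vector on both sides and has bias $10/49$. ∎

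The failure of these designs is not due to their particular objective functions.

**Proposition 3.1.** *Let $K\ge3$ and $T_0\ge2$. Suppose that a design chooses $w$ from the pre-treatment means and group sizes, and $\lambda$ from the donors' means and group sizes. Then $\theta(\lambda,w)\ne\theta^*$ in some population satisfying both DBC and PBC.*

### 3.2. Regret Analysis

Rincón and Song (2025) rank DID and SCD by comparing an extrapolation error with a matching error, both of which involve the counterfactual. Under exact or approximate bracketing, the worst-case ranking can be read from the data.

**Proposition 3.2.** *Fix the observed distribution. Assume that $\rho_D\le\delta_D$ and $\rho_P\le\delta_P$, where $\delta_D,\delta_P\in[0,\infty]$ are not both infinite. Then the identified set is $\{\theta:|\theta-c|\le R\}$, with $R=\min\{\delta_D+h,\delta_P-h\}$. If $R\ge0$, the maximal squared matching error of a design is*

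$$
\big(|\theta(\lambda,w)-c|+R\big)^2.
$$

With one post-treatment period and $\delta_D=0$, this is their matching error in regret, because the best weight has error zero. DID beats SCD exactly when its estimand is closer to $c$, and $c$ is the minimax choice. Neither conclusion depends on the tolerances.

### 3.3. Several Post-Treatment Periods

The results above apply to each post-treatment period, or to a fixed average of them. The original GMC also asks that one pair $(\lambda,w)$ serve all of $\mathcal T_1$. Call the resulting conditions *joint* DBC and *joint* PBC. Let $W_0$ be the set of $w\in W$ whose matching error is the same in all post-treatment periods. This set does not depend on $\lambda$.

**Proposition 3.3.** *Joint DBC holds if and only if there are $w^+,w^-\in W_0$ with $A'w^-\le\theta^*\mathbf 1\le A'w^+$. Joint PBC holds if and only if $W_0=W$ and PBC holds at $t$.*

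The first set of restrictions is linear in $w^+$, $w^-$ and the path of effects, so linear programs give sharp bounds on any weighted average of the path. Unlike the single-period conditions, the joint conditions can both be rejected.

## 4. Matching without Negative Weights

We now ask what is gained by assuming stable weights. A real function $f$ of $A$ is **monotone** if $B\le A$ implies $f(B)\le f(A)$. It is **nonexpansive** if $|f(A)-f(B)|\le\|A-B\|_\infty$. Any design with fixed simplex weights has both properties. A design with fitted simplex weights need not, because the weights move with $A$.

An upper bound $U$ is **valid** under a condition if $\theta\le U(A)$ for every $(A,\theta)$ satisfying that condition. Valid lower bounds are defined in the same way.

**Theorem 4.1.**

*(i) Under SMC, the largest valid monotone lower bound is $v^-$, and the smallest valid monotone upper bound is $v^+$.*

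*(ii) Under PTA-U, they are $v^+$ and $v^-$, respectively.*

*(iii) Let $f$ be monotone, with $f(A)=\theta$ whenever $(A,\theta)$ satisfies both SMC and PTA-U. Then $f(A)\in I(A)$ for every $A$. Conversely, each point of $I(A)$ is the value of such an $f$.*

*All three statements also hold with "nonexpansive" in place of "monotone".*

By (i) and (ii), stability adds nothing to bracketing for a researcher who uses monotone bounds. By (iii), correctness under two-sided perfect matching already confines a monotone estimand to $I(A)$ everywhere. In particular, such an estimand is automatically correct whenever DBC and PBC both hold.

SCD and unpenalized SDID are correct under two-sided perfect matching, yet they leave $I(A)$ in Example 3.1. They are therefore neither monotone nor nonexpansive.

Narrower bounds under SMC must amplify errors in $A$, and the trade-off is exact. For $L\ge1$, let $v_L^\pm$ be the values in (3.1) with $\Lambda$ replaced by $\Lambda_L=\{\lambda:\mathbf 1'\lambda=1,\ \|\lambda\|_1\le L\}$.

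**Proposition 4.1.** *Among bounds valid under SMC that are $L$-Lipschitz in $\|\cdot\|_\infty$, the largest lower bound is $v_L^-$ and the smallest upper bound is $v_L^+$. If $A$ is compatible with SMC, then as $L\to\infty$ they converge to the endpoints of the sharp set of Liu (2025),*

$$
\{\theta:\ w'A=\theta\mathbf 1'\text{ for some }w\in W\}.
$$

## 5. Estimation and Inference

Let $\hat A$ be computed from the sample group means. Put $\hat v^\pm=v^\pm(\hat A)$ and $\hat c=(\hat v^++\hat v^-)/2$.

### 5.1. Estimation

To track the roles of $K$ and $T_0$, we use a Gaussian model of repeated cross-sections with equal cell sizes.

**Assumption 5.1.** $K,T_0\ge2$, and the data are independent variables $\hat m_{j,s}\sim N(m_{j,s},\sigma^2)$ for $0\le j\le K$ and $s\in\mathcal T_0\cup\{t\}$.

**Theorem 5.1.** *Suppose that Assumption 5.1 holds.*

*(i) For every $A$, $\mathbf E|\hat c-c|\le2\sigma\sqrt{2\log(2KT_0)}$. For every estimator $\tilde\theta$, some population satisfying both SMC and PTA-U has*

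$$
\mathbf E|\tilde\theta-\theta^*|\ge\sigma\sqrt{\tfrac1{32}\log\big(1+\tfrac14\max\{K,T_0\}\big)}.
$$

*(ii) If all groups have parallel trends, so that $A=\theta^*\mathbf{11}'$, then $\hat c$ is unbiased. For a universal constant $C$,*

$$
\operatorname{Var}(\hat c)\le\sigma^2\min\Big\{4,\ 1+\frac{C}{\log\min\{K,T_0\}}\Big\}.
$$

*(iii) Let $K=T_0=N\to\infty$. There are populations satisfying both SMC and PTA-U in which the errors of SDID and of SCD with uniform differencing exceed $\sigma\sqrt N/5$ with probability tending to one. This holds for any nonnegative ridge penalties on the weights.*

By (i), $\hat c$ is minimax rate-optimal under DBC and PBC together, and assuming stable weights does not improve the rate. The benchmark for (ii) is the efficient DID estimator, whose variance is $\sigma^2(1+1/K)(1+1/T_0)$. The ratio of variances tends to one as both dimensions grow, although our bound converges slowly. The populations in (iii) have one valid donor and one valid base period, so they lie outside the dispersed-weight setting of Arkhangelsky et al. (2021).

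### 5.2. Inference

We now fix $K$ and $T_0$, drop normality, and let the sample size $n$ grow.

**Assumption 5.2.** There are covariance matrices $\Omega_P$, $P\in\mathcal P$, with eigenvalues in a fixed compact subset of $(0,\infty)$, and a positive semidefinite estimator $\hat\Omega$, such that along every sequence $P_n\in\mathcal P$,

$$
\Omega_{P_n}^{-1/2}\sqrt n\operatorname{vec}(\hat A-A_{P_n})\to_dN(0,\mathrm{Id}),\qquad \hat\Omega-\Omega_{P_n}\to_p0.
$$

This restricts only the sampling error and accommodates panels and repeated cross-sections. It allows donors with parallel pre-trends, a case in which the variance matrix inverted by Rincón and Song (2025) is zero.

For a matrix $B$ and $r\ge0$, define the near-optimal sets

$$
\begin{aligned}
W(B,r)&=\{w\in W:B'w\ge(v^+(B)-r)\mathbf 1\},\\
\Lambda(B,r)&=\{\lambda\in\Lambda:B\lambda\le(v^+(B)+r)\mathbf 1\}.
\end{aligned}
$$

Let $a(B,r)$ and $b(B,r)$ be the vectors of coordinatewise minima over these two sets. Each coordinate solves a linear program. Put

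$$
S(Z;a,b)=a'Zb+(1-\|a\|_1\|b\|_1)\max_{j,s}Z_{js}.
$$

The first term uses the part of the weights that the data pin down, and the second treats the remainder in the least favorable way. Let $q(a,b,\Omega)$ be the $1-\alpha/2$ quantile of $S(Z;a,b)$ when $\operatorname{vec}Z\sim N(0,\Omega)$.

**Algorithm 1.**

1. Choose $r_n\to0$ with $\sqrt n\,r_n\to\infty$.
2. Simulate $\hat q^\pm=q\big(a(\pm\hat A,r_n),\,b(\pm\hat A,r_n),\,\hat\Omega\big)$.
3. Report

$$
C_{1-\alpha}=\Big[\min_\pm\big(\hat v^\pm-\hat q^\pm/\sqrt n\big),\ \max_\pm\big(\hat v^\pm+\hat q^\pm/\sqrt n\big)\Big].
$$

### 5.3. Asymptotic Validity

**Theorem 5.2.** *Suppose that Assumption 5.2 holds.*

*(i) $\liminf_n\inf_{P\in\mathcal P}P\{I(A_P)\subset C_{1-\alpha}\}\ge1-\alpha$.*

*(ii) Fix $P$, and suppose that each game in (3.1) has a unique optimal pair $(w^\pm,\lambda^\pm)$, as is true for Lebesgue-almost every $A$. Let $\sigma_\pm^2=\operatorname{Var}((w^\pm)'Z\lambda^\pm)$, where $\operatorname{vec}Z\sim N(0,\Omega_P)$. Then*

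$$
\sqrt n(\hat v^\pm-v^\pm)\to_dN(0,\sigma_\pm^2),\qquad \hat q^\pm\to_pz_{1-\alpha/2}\,\sigma_\pm.
$$

The interval covers $\theta^*$ uniformly under any one of the four conditions. When the optimal weights are unique, it asymptotically uses the standard errors that would apply if they were known. Under SMC alone it need not shrink to a point, since it covers all of $I(A)$.

## 6. Conclusion

Exchanging the quantifiers in the GMC yields two bracketing conditions whose bounds share their endpoints. The resulting interval is valid under either condition, collapses to a point under both, and contains every monotone estimand that is correct under two-sided perfect matching. Its midpoint provides an observable benchmark for comparing DID and SCD. Our analysis is theoretical. The finite-sample choice of $r_n$ and the width of the interval in applications remain to be studied.

---

# Supplemental Note to "Groupwise Matching without Stable Weights"

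## A. Proofs of the Results in Section 3

**Proof of Theorem 3.1:** For fixed $\lambda$, the set $\{w'A\lambda:w\in W\}$ is a compact interval. Therefore

$$
\min_w|e(\lambda,w)|=\max\Big\{\min_ww'A\lambda-\theta^*,\ \theta^*-\max_ww'A\lambda,\ 0\Big\}.
$$

Maximizing over $\lambda$ and using the second expressions in (3.1) gives

$$
\rho_D=\max\{v^--\theta^*,\ \theta^*-v^+,\ 0\}.
$$

Exchanging the roles of the weights and using the first expressions gives

$$
\rho_P=\max\{v^+-\theta^*,\ \theta^*-v^-,\ 0\}.
$$

DBC means $\rho_D=0$ and PBC means $\rho_P=0$, which proves (i) and (ii). Substituting $v^\pm=c\pm h$ proves (iii). Only compactness and convexity of the weight sets were used. ∎

**Proof of Proposition 3.1:** Fix the group sizes. Let $m_{0,s}=x_s$ for $s\in\mathcal T_0$ and $m_{j,t}=y_j$ for $j\ge1$, and set all other observed means to zero. Then $A_{js}=-x_s-y_j$. If $x$ and $y$ each have minimum 0 and maximum 1, then $v^+=v^-=-1$, so both conditions hold with $\theta^*=-1$.

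A design that is correct in all these populations satisfies $w(x)'y+\lambda(y)'x=1$. Fix a unit vector $x$ and add the equations for $x$ and $\mathbf 1-x$. Since $\lambda(y)'\mathbf 1=1$,

$$
\big(w(x)+w(\mathbf 1-x)\big)'y=1.
$$

Summing over the $K$ unit vectors $y$ gives $2=K$, a contradiction. ∎

**Proof of Proposition 3.2:** By Theorem 3.1(iii), the restrictions are $|\theta^*-c|\le\delta_D+h$ and $|\theta^*-c|\le\delta_P-h$. The largest distance from $\theta(\lambda,w)$ to a point of $[c-R,c+R]$ is $|\theta(\lambda,w)-c|+R$. ∎

**Proof of Proposition 3.3:** The difference between the matching errors of two post-treatment periods is affine in $w$ and free of $\lambda$. Thus $W_0$ is compact and convex. The errors vanish throughout $\mathcal T_1$ exactly when $w\in W_0$ and the error at $t$ vanishes. This proves the statement on joint PBC.

It also shows that joint DBC holds exactly when $W_0$ is nonempty and DBC holds at $t$ with $W_0$ in place of $W$. By Theorem 3.1(i), the latter means

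$$
\min_{w\in W_0}\max_s(A'w)_s\le\theta^*\le\max_{w\in W_0}\min_s(A'w)_s.\qquad∎
$$

## B. Proofs of the Results in Section 4

**Lemma B.1.**

*(a) If $\theta\le v^+(A)$, there is $B\le A$ such that $(B,\theta)$ satisfies SMC.*

*(b) If $\theta\le v^-(A)$, there is $B\le A$ such that $(B,\theta)$ satisfies PTA-U.*

*(c) If $\theta\le\min\{v^+(A),v^-(A)\}$, there is $B\le A$ such that $(B,\theta)$ satisfies both.*

**Proof:** In (a), (3.1) gives $w\in W$ with $g:=A'w-\theta\mathbf 1\ge0$. Take $B=A-\mathbf 1g'$.

In (b), (3.1) gives $\lambda\in\Lambda$ with $d:=A\lambda-\theta\mathbf 1\ge0$. Take $B=A-d\mathbf 1'$.

In (c), both vectors exist, and $\tau:=w'd=g'\lambda=w'A\lambda-\theta\ge0$. Put

$$
D=\begin{cases}dg'/\tau,&\tau>0,\\ d\mathbf 1'+\mathbf 1g',&\tau=0.\end{cases}
$$

In either case, $D\ge0$, $w'D=g'$ and $D\lambda=d$. Hence $B=A-D$ satisfies $w'B=\theta\mathbf 1'$ and $B\lambda=\theta\mathbf 1$. (The first case is Wedderburn's rank-one reduction.) ∎

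**Lemma B.2.** *Let $U$ be a monotone or nonexpansive upper bound valid under SMC, under PTA-U, or under their conjunction. If $B\le A$ and $(B,\theta)$ satisfies that condition, then $U(A)\ge\theta$.*

**Proof:** If $U$ is monotone, then $U(A)\ge U(B)\ge\theta$. If $U$ is nonexpansive, let $k=\|A-B\|_\infty$. The pair $(B+k\mathbf{11}',\theta+k)$ satisfies the same condition. Because $0\le A-B\le k\mathbf{11}'$, we have $\|A-B-k\mathbf{11}'\|_\infty\le k$. Hence $U(A)\ge(\theta+k)-k=\theta$. ∎

**Proof of Theorem 4.1:** The functions $v^\pm$ are monotone and nonexpansive. They are valid as stated in (i) and (ii) by Theorem 3.1, since SMC implies DBC and PTA-U implies PBC.

By Lemmas B.1 and B.2, a monotone or nonexpansive valid upper bound is at least $v^+$ under SMC, at least $v^-$ under PTA-U, and at least $\min\{v^+,v^-\}$ under their conjunction.

Each condition is preserved by $(A,\theta)\mapsto(-A,-\theta)$. So if $F$ is a valid lower bound, then $A\mapsto-F(-A)$ is a valid upper bound, and it inherits monotonicity or nonexpansiveness. By (3.2), $F$ is at most $v^-$, $v^+$ and $\max\{v^+,v^-\}$ in the three cases. This proves (i) and (ii).

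The function $f$ in (iii) is both an upper and a lower bound under the conjunction, so $f(A)\in I(A)$. For the converse, take $f=\kappa v^++(1-\kappa)v^-$ with $\kappa\in[0,1]$. ∎

**Proof of Proposition 4.1:** For a vector $x$, let $\operatorname{mid}(x)$ be the midpoint of its range and $\operatorname{rad}(x)$ half the length of that range. Then

$$
\min_{\lambda\in\Lambda_L}x'\lambda=\operatorname{mid}(x)-L\operatorname{rad}(x).
$$

Indeed, Hölder's inequality gives "$\ge$", and equality holds with weight $(1+L)/2$ on a smallest entry and $(1-L)/2$ on a largest. Thus

$$
v_L^+=\max_{w\in W}\{\operatorname{mid}(A'w)-L\operatorname{rad}(A'w)\}.
$$

This bound is valid under SMC. It is $L$-Lipschitz because $|w'(A-B)\lambda|\le L\|A-B\|_\infty$ on $W\times\Lambda_L$.

Given $w$, put $x=A'w$ and $B=A-\mathbf 1(x-\operatorname{mid}(x)\mathbf 1)'$. Then $(B,\operatorname{mid}(x))$ satisfies SMC, and $\|A-B\|_\infty=\operatorname{rad}(x)$. Any valid $L$-Lipschitz upper bound therefore has $U(A)\ge\operatorname{mid}(x)-L\operatorname{rad}(x)$. Maximizing over $w$ gives $U\ge v_L^+$.

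If $A$ is compatible with SMC, the sharp upper bound is $\bar\theta=\max\{\operatorname{mid}(A'w):\operatorname{rad}(A'w)=0\}$, and $v_L^+\ge\bar\theta$. Since $\operatorname{mid}(A'w)$ is bounded, the maximizers $w_L$ have $\operatorname{rad}(A'w_L)\to0$. By compactness, $\limsup_Lv_L^+\le\bar\theta$. The claims for lower bounds follow by changing signs. ∎

## C. Proofs of the Results in Section 5

Throughout, $\Xi=\hat A-A$.

**Proof of Theorem 5.1:** Write $\hat m_{j,s}=m_{j,s}+\sigma z_{js}$.

*(i)* Each entry of $\Xi$ is $N(0,4\sigma^2)$. By (3.2) and the Gaussian maximal inequality,

$$
\mathbf E|\hat c-c|\le\mathbf E\|\Xi\|_\infty\le2\sigma\sqrt{2\log(2KT_0)}.
$$

For the lower bound, assume $K\ge T_0$. The other case follows by transposing the table of means, which exchanges SMC and PTA-U.

Choose $\delta>0$ with $8\delta^2/\sigma^2=\log(1+K/4)$. Let $P_0$ be the law in which every donor has $m_{j,1}=\delta$ and $m_{j,s}=-\delta$ for $2\le s\le T_0$, with all other observed means zero. Every row of $A$ is then $(\delta,-\delta,\dots,-\delta)$. For each donor $k$, define two alternatives.

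- Under $P_k^-$, change $m_{k,1}$ to $-\delta$ and let $\theta^*=-\delta$. Row $k$ and column 2 of $A$ are constant at $-\delta$.
- Under $P_k^+$, change $m_{k,1}$ to $-\delta$ and $m_{k,t}$ to $-2\delta$, and let $\theta^*=\delta$. Row $k$ and column 1 are constant at $\delta$.

All these alternatives satisfy SMC and PTA-U. Let $\bar P^\pm$ be their averages over $k$.

For a fixed sign, the likelihood ratios $dP_k^\pm/dP_0$ are independent under $P_0$, with mean one and second moment at most $\exp(8\delta^2/\sigma^2)=1+K/4$. So $d\bar P^\pm/dP_0$ has variance at most $1/4$, and the total variation distance satisfies $\mathrm{TV}(\bar P^\pm,P_0)\le1/4$. Consequently,

$$
\mathbf E_{\bar P^+}|\tilde\theta-\delta|+\mathbf E_{\bar P^-}|\tilde\theta+\delta|\ge2\delta\big(1-\mathrm{TV}(\bar P^+,\bar P^-)\big)\ge\delta.
$$

Some alternative has risk at least $\delta/2$, which is the stated bound.

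*(ii)* Put $G_{js}=z_{js}-z_{0s}-z_{jt}$. By (3.2),

$$
(\hat c-\theta^*)/\sigma=z_{0t}+\tfrac12\{v^+(G)-v^+(-G)\}.
$$

The matrix $G$ is independent of $z_{0t}$ and has the same law as $-G$. Hence $\hat c$ is unbiased, and $\operatorname{Var}(\hat c)\le\sigma^2(1+\operatorname{Var}F)$, where $F=v^+(G)$.

Since $v^+$ is Lipschitz and $G$ has a density, the gradient $\Pi=\nabla v^+(G)$ exists almost surely. By monotonicity and (3.2), its entries are nonnegative and sum to one. Up to sign, the partial derivatives of $F$ in the $z$'s form three blocks: the entries of $\Pi$, its row sums, and its column sums. Each block is a probability vector, so the Gaussian Poincaré inequality gives $\operatorname{Var}F\le\mathbf E\|\nabla F\|^2\le3$.

We also use the Gaussian form of Talagrand's (1994) inequality (Chatterjee, 2014, Theorem 5.1). For a Lipschitz function $F$ of independent standard normals and a universal constant $C'$,

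$$
\operatorname{Var}F\le C'\sum_i\frac{\|\partial_iF\|_{L^2}^2}{1+\log\big(\|\partial_iF\|_{L^2}/\|\partial_iF\|_{L^1}\big)}.
$$

Consider a block of size $p\in\{KT_0,K,T_0\}$. By invariance under row and column permutations, its members are identically distributed, so $\|\partial_iF\|_{L^1}=1/p$. Since $|\partial_iF|\le1$, the number $y=p\|\partial_iF\|_{L^2}$ lies in $[1,\sqrt p]$. The function $y^2/(1+\log y)$ increases on $[1,\infty)$, so the block contributes

$$
\frac{y^2}{p(1+\log y)}\le\frac1{1+\frac12\log p}.
$$

Summing over the blocks gives $\operatorname{Var}F\le6C'/\log\min\{K,T_0\}$.

*(iii)* Let $\delta=\sigma\sqrt N$. Set $m_{j,s}=\delta$ for $2\le j,s\le N$, set all other means to zero, and let $\theta^*=0$. The first row and column of $A$ vanish, so SMC and PTA-U hold.

Let $H=\mathrm{Id}-\mathbf{11}'/N$, let $\iota$ be the first unit vector, and let $z_j=(z_{js})_{s\le N}$. The centered pre-treatment path of group $j$ is

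$$
u_j=\sigma Hz_j-\delta\,1\{j\ge2\}H\iota.
$$

Both designs choose $\hat w\in W$ to minimize $\|u_0-\sum_jw_ju_j\|^2+\zeta\|w\|^2$, where $\zeta\ge0$ may depend on the data.

By Bernstein's inequality and a union bound, $\max_{j,k}|z_j'Hz_k/N-1\{j=k\}|\to_p0$. Also, $\max_j|z_j'H\iota|/\sqrt N\to_p0$ and $\|H\iota\|^2\to1$. Hence, uniformly in $j$ and $k$,

$$
u_j'u_k/(N\sigma^2)=1\{j=k\}+1\{j\ge2,\,k\ge2\}+o_p(1).
$$

The vector $(1,-w')$ has $\ell_1$ norm 2. The objective divided by $N\sigma^2$ is therefore within $\varepsilon=o_p(1)$ of $1+J(w)$, uniformly on $W$, where

$$
J(w)=\gamma\|w\|^2+(1-w_1)^2,\qquad\gamma=1+\zeta/(N\sigma^2)\ge1.
$$

For every $w$,

$$
J(w)\ge\gamma w_1^2+(1-w_1)^2=\frac\gamma{1+\gamma}+(1+\gamma)\Big(w_1-\frac1{1+\gamma}\Big)^2.
$$

Taking $w_1=1/(1+\gamma)$ and the other weights equal shows that $\min J\le\gamma/(1+\gamma)+\gamma/(N-1)$. Since $J(\hat w)\le\min J+2\varepsilon$,

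$$
\Big(\hat w_1-\frac1{1+\gamma}\Big)^2\le\frac1{N-1}+\varepsilon.
$$

Thus $\hat w_1\le1/2+o_p(1)$. The SDID time weights solve the same problem for the transposed table, so $\hat\lambda_1\le1/2+o_p(1)$. Uniform differencing satisfies this bound too. In either case,

$$
\hat w'\hat A\hat\lambda\ge\delta(1-\hat w_1)(1-\hat\lambda_1)-\|\Xi\|_\infty\ge\sigma\sqrt N\big(\tfrac14-o_p(1)\big).\qquad∎
$$

**Proof of Theorem 5.2:** We begin with three deterministic facts.

First, let $(w,\lambda)$ be optimal for $v^+(A)$ and $(\hat w,\hat\lambda)$ optimal for $v^+(\hat A)$. Then $w'\hat A\hat\lambda\le\hat v^+\le\hat w'\hat A\lambda$ and $\hat w'A\lambda\le v^+\le w'A\hat\lambda$. Hence

$$
w'\Xi\hat\lambda\le\hat v^+-v^+\le\hat w'\Xi\lambda.\tag{C.1}
$$

Second, (3.2) implies

$$
W(B,r)\subset W(\tilde B,\,r+2\|B-\tilde B\|_\infty),\tag{C.2}
$$

and the same inclusion holds for $\Lambda(\cdot,\cdot)$.

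Third,

$$
S(Z;a,b)=\max Z-\sum_{j,s}a_jb_s(\max Z-Z_{js}).
$$

So $S$ and $q$ are nonincreasing in $a,b\ge0$. Moreover, $\tilde w'Z\tilde\lambda=S(Z;\tilde w,\tilde\lambda)\le S(Z;a,b)$ for all simplex weights $\tilde w\ge a$ and $\tilde\lambda\ge b$.

*(i)* Take any sequence $P_n$. Let $a_n=a(A_{P_n},r_n/2)$ and $b_n=b(A_{P_n},r_n/2)$, which are nonrandom. The event $\|\Xi\|_\infty\le r_n/4$ has probability tending to one. On this event, (C.2) gives

$$
W(\hat A,0)\subset W(A_{P_n},r_n/2)\subset W(\hat A,r_n),
$$

and likewise for the differencing weights. By (C.1) and the third fact,

$$
\hat v^+-v^+\le S(\Xi;a_n,b_n),\qquad v^+-\hat v^+\le S(-\Xi;a_n,b_n),\qquad \hat q^+\ge q(a_n,b_n,\hat\Omega).
$$

Every subsequence has a further subsequence along which $(a_n,b_n,\Omega_{P_n})\to(a,b,\Omega)$, with $\Omega$ nonsingular. Along it, $S(\pm\sqrt n\,\Xi;a_n,b_n)\to_dS(Z;a,b)$, where $\operatorname{vec}Z\sim N(0,\Omega)$.

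This limit is a maximum of finitely many nondegenerate normal variables, so it has no atoms. Its distribution function is strictly increasing, because $Z$ has full support and $S(\cdot;a,b)$ is continuous and maps onto $\mathbf R$. Thus $q$ is continuous at $(a,b,\Omega)$, and $q(a_n,b_n,\hat\Omega)\to_pq(a,b,\Omega)$. It follows that each of the events

$$
\{\sqrt n(\hat v^+-v^+)>\hat q^+\}\quad\text{and}\quad\{\sqrt n(v^+-\hat v^+)>\hat q^+\}
$$

has probability at most $\alpha/2+o(1)$. Applying the argument to $-A$ gives the same conclusion for $v^-$.

The lower endpoint of $C_{1-\alpha}$ exceeds that of $I(A_{P_n})$ only if the first event occurs for the game with the smaller population value. The upper endpoint falls short only if the second occurs for the game with the larger value. Which game is which is nonrandom, so noncoverage has probability at most $\alpha+o(1)$. Since $P_n$ was arbitrary, (i) follows.

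*(ii)* By (C.2), $W(\hat A,r_n)\subset W(A,3r_n/2)$ with probability tending to one. By compactness and uniqueness, the latter sets shrink to $\{w^+\}$. Hence both $\hat w$ and $a(\hat A,r_n)$ converge in probability to $w^+$. Likewise, $\hat\lambda$ and $b(\hat A,r_n)$ converge to $\lambda^+$. Now (C.1) gives

$$
\sqrt n(\hat v^+-v^+)=\sqrt n\,(w^+)'\Xi\lambda^++o_p(1),
$$

and continuity of $q$ gives $\hat q^+\to_pz_{1-\alpha/2}\sigma_+$.

It remains to verify the classical fact that optimal weights are almost always unique. By Rademacher's theorem, $v^+$ has a gradient $\Pi$ at almost every $A$. For any optimal $w$ and any $d\in\mathbf R^K$, the function $\epsilon\mapsto v^+(A+\epsilon d\mathbf 1')-\epsilon w'd$ is minimized at zero. Differentiating yields $w=\Pi\mathbf 1$. For any optimal $\lambda$ and any $g\in\mathbf R^{T_0}$, the function $\epsilon\mapsto v^+(A+\epsilon\mathbf 1g')-\epsilon g'\lambda$ is maximized at zero, which yields $\lambda=\Pi'\mathbf 1$. The statements for $v^-$ follow by replacing $A$ with $-A$. ∎
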